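# Three Noiseless Variables Can Defeat the Sparse Additive Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle inequality for the sparse additive machine (SAM) contains an approximation term. We show that this term cannot be removed even when the model is exactly right. In our example the inputs are uniform and the labels are noiseless. They are the signs of an additive function of three variables, which depends on the sample size $n$ and lies in the fitted model. With $p\asymp n^{1/5}$ cosine basis functions and dimension $n^2\le d\le e^{o(p)}$, with probability tending to one, the SAM misclassifies a constant fraction of new points for every positive regularization parameter. A search over triples of variables attains error $O_P(n^{-4/5}\log n)$.

The cause is a basis-free lower bound on the approximation error. In the worst case over noiseless three-variable additive rules, this error stays bounded away from zero at every norm budget, for all nonincreasing convex losses and even for losses growing like $\log^a$ with $a>2$. For losses vanishing at margin one, it tends to zero if $a<2$ or if there are only two variables.

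## 1 Introduction

Zhao and Liu (2012) proposed the sparse additive machine, which combines the hinge loss with the group penalty of sparse additive models (Ravikumar et al., 2009). With $p$ basis functions for each of $d$ variables and a norm budget $s$, they bound its excess hinge risk by
$$O_P\Big(\eta+s\sqrt{p\log d/n}\Big).$$
Here $\eta$ is the price of the norm constraint. It vanishes if a population minimizer lies within the budget, and it is not analyzed otherwise. One would like to replace that assumption by the one that motivates the method, namely that the discriminant function is sparse and additive. The most favorable case has independent inputs and no label noise. The hinge risk can then be driven to zero inside the model.

In this paper, we prove that the improvement is impossible even in this case. Our labels approximately answer the question "is $\max(X_1,X_2)>X_3$?". Theorem 5.1 shows that, for the cosine basis with $p\asymp n^{1/5}$ and $n^2\le d\le e^{o(p)}$, the whole regularization path of the SAM has misclassification error bounded away from zero. The rule changes with $n$, as $d$ and $p$ do.

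We also locate the boundary of the phenomenon. For uniform inputs and a nonincreasing loss $\ell$, the worst approximation error over noiseless additive rules in $k\ge3$ variables is at least of order
$$\Big(1+\int_1^s\frac{du}{u\sqrt{\ell(-u)}}\Big)^{-2}.$$
If $\ell(1)=0$ and $k$ is fixed, this is sharp up to a factor $(\log\log s)^4$, whereas for $k=2$ the error is at most $4/s$.

Three lines of earlier work are related.

1. Later rates for additive classifiers rest on further assumptions, such as polynomial decay of the approximation error (Chen et al., 2017) or a smooth additive logit (Abramovich, 2024). Corollary 4.6 shows that polynomial decay can fail for a fixed, infinitely differentiable, noiseless additive rule.
2. Convex losses are known to fail on specially designed input distributions when the labels are noisy or not separable (Long and Servedio, 2010; Ben-David et al., 2012). Our inputs are uniform and our labels are separable.
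3. The closest work is Long and Servedio (2014), on the weights of halfspaces over Hamming balls. For a fixed radius at least three, they show that weights $\exp(\Omega(\epsilon^{-1/2}))$ can be necessary, and $\exp(O(1/\epsilon))$ suffice, for disagreement probability $\epsilon$. Our rule is a continuous decision list, and the doubling mechanism comes from this literature (see also Beigel, 1994).

We do not regard the bounded-loss case of our lower bound as new. That case still allows the error to vanish as $s$ grows. Our contributions are the dependence on the growth of the loss, the resulting constant lower bounds, and the failure of the estimator itself.

Section 2 fixes notation and Section 3 gives the construction. Section 4 bounds the approximation error from below, and Section 5 analyzes the SAM. Section 6 shows that the conditions are nearly necessary.

## 2 Notations and Assumptions

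The input $X$ is uniform on $[0,1]^d$, and the label $Y\in\{-1,+1\}$ is a function of $X$. We set $\operatorname{sign}(0)=-1$. For an additive function $g(t)=b+\sum_jg_j(t_j)$ with $g_j\in L_2[0,1]$ and $\int g_j=0$, let
$$\|g\|=\sum_j\|g_j\|_2 .$$
The intercept is unrestricted. Constants $c,C>0$ may change between statements.

A *loss* is a nonincreasing function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$ and $\ell(1/2)\ge1/4$. Examples are the hinge loss $L(u)=(1-u)_+$, the ramp loss $\min(L,1)$, and the squared hinge, exponential and base-two logistic losses. We define
$$R_\ell(g)=\mathbb E\,\ell(Yg(X)),\qquad \operatorname{err}(g)=\mathbb P(Yg(X)<0),\qquad J_\ell(s)=1+\int_1^s\frac{du}{u\sqrt{\ell(-u)}} .$$
Under any way of breaking ties, the misclassification probability is at least $\operatorname{err}(g)$. Every nonconstant convex loss grows at least linearly at $-\infty$, so it has $J_\ell(\infty)<\infty$.

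The worst approximation error in $k$ variables is
$$\eta_{\ell,k}(s)=\sup_f\ \inf_{\|g\|\le s}R_\ell(g),$$
where $Y=\operatorname{sign}f(X)$ and $f(t)=\sum_{j\le k}f_j(t_j)$ has arbitrary measurable components.

Let $\Psi(t)=(\sqrt2\cos \pi t,\dots,\sqrt2\cos p\pi t)^T$. Its entries are orthonormal and centered, and $\|\Psi(t)\|_2\le\sqrt{2p}$. The model $\mathcal F(d,p)$ consists of the functions $g(t)=b+\sum_j\beta_j^T\Psi(t_j)$, for which $\|g\|=\sum_j\|\beta_j\|_2$. Given an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^n$, the SAM estimator $\widehat g_\lambda$ is any minimizer over $\mathcal F(d,p)$ of
$$F_\lambda(g)=\frac1n\sum_{i=1}^nL(y_ig(x_i))+\lambda\|g\|. \tag{1}$$

## 3 The Max Rule

**Definition 3.1** The labels follow a *$\tau$-max rule* if $Y=\chi(X_1,X_2,X_3)$, where $\chi$ is nondecreasing in its first two arguments, nonincreasing in the third, and
$$\chi(t)=+1\ \text{ if } t_3<\max(t_1,t_2),\qquad \chi(t)=-1\ \text{ if } t_3>\max(t_1,t_2)+\tau .$$

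Suppose $H\ge0$ is strictly increasing on $[0,1]$ and $H(t+\tau)\ge2H(t)$ for $0\le t\le1-\tau$. Then the sign of the additive function
$$f_H(t)=H(t_1)+H(t_2)-H(t_3) \tag{2}$$
is a $\tau$-max rule. One choice is $H(t)=2^{t/\tau}$. The next choice lies in the model.

**Lemma 3.2** *Let $q\ge2$ be an integer and $H(t)=\sin^{2q}(\pi t/2)$. Then $f_H\in\mathcal F(d,q)$, and its sign is a $q^{-1/2}$-max rule.*

**Proof** The function $H(t)=((1-\cos\pi t)/2)^q$ is a cosine polynomial of degree $q$. Put $\tau=q^{-1/2}$. Since $\log H$ is concave, $H(t+\tau)/H(t)$ is smallest at $t=1-\tau$. There it equals $\cos^{-2q}(\pi\tau/2)\ge e^{\pi^2/4}>2$. ∎

The difficulty is as follows. Either of the first two components must outweigh the third on its own. After a small increase of $t_3$, the third must outweigh both together. An accurate additive function therefore keeps doubling. A function of moderate norm has to stop doubling somewhere, and there it makes mistakes as large as its current value.

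## 4 Approximation Error

Throughout this section the labels follow a $\tau$-max rule. We first make the components monotone, and then charge each interval on which they fail to double.

### 4.1 Rearrange the Components

**Lemma 4.1** *Let $g$ be additive in $(t_1,t_2,t_3)$. Replace $g_1,g_2$ by their nondecreasing rearrangements and $g_3$ by its nonincreasing rearrangement. This preserves $\|g\|$ and the law of $g(X)$. It increases neither $\operatorname{err}(g)$ nor any $R_\ell(g)$.*

**Proof** The first claim follows from the independence of the coordinates. For the second, let $\phi\ge0$ be nonincreasing and fix $t_2,t_3$. The label is $+1$ on an upper interval of values of $t_1$. On that interval $\phi(\chi g)$ is a nonincreasing function of $g_1(t_1)$, and on its complement it is a nondecreasing function of $g_1(t_1)$.

The rearrangement puts the largest values of $g_1$ on the interval and the smallest on its complement, so neither integral increases. Treat the other two coordinates in the same way, and take $\phi=\ell$ or $\phi(u)=1\{u<0\}$. ∎

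Fix $\kappa\in(0,1/4]$. A rearranged function with $\|g\|\le s$ can be written as
$$g(t)=u_1(t_1)+u_2(t_2)-u_3(t_3),\qquad u_j \text{ nondecreasing},\quad u_1(\kappa)=u_2(\kappa)=0. \tag{3}$$
Put $w(t)=u_1(t)+u_2(t)$. Monotonicity gives $|g_j|\le\|g_j\|_2/\sqrt\kappa$ on $[\kappa,1-\kappa]$. Hence $0\le w\le2s/\sqrt\kappa$ on that interval.

### 4.2 Force the Doubling

**Lemma 4.2** *Let $g$ be as in (3). Let $I\subset(\kappa,1-\kappa)$ be an interval of length $5h\ge5\tau$ on which $v\le w\le v'$. Then*
$$\mathbb E\big[\ell(Yg(X))\,1\{X_3\in I\}\big]\ge\kappa h^3\,\ell\Big(\frac{v'-2v}4\Big).$$

**Proof** Cut $I$ into consecutive open intervals $I_1,\dots,I_5$ of length $h$. Let $z$ be the common endpoint of $I_3$ and $I_4$, and let $\bar u_j=\sup_Iu_j$. By monotonicity, $\bar u_1+\bar u_2\le v'$. Consider three boxes:

| Box | Label | Upper bound on the margin $\chi g$ |
|---|---|---|
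| $I_1\times I_1\times I_3$ | $-1$ | $u_3(z)-v$ |
| $I_5\times(0,\kappa)\times I_4$ | $+1$ | $\bar u_1-u_3(z)$ |
| $(0,\kappa)\times I_5\times I_4$ | $+1$ | $\bar u_2-u_3(z)$ |

The average of the three bounds with weights $\frac12,\frac14,\frac14$ is at most $(v'-2v)/4$. So on one whole box the margin is at most this number. Each box has volume at least $\kappa h^3$. ∎

**Lemma 4.3** *Let $g$ be as in (3) with $\|g\|\le s$ and $s\ge2$, and let $0<\theta\le1$. Put $v_m=\theta(3/2)^m$, and let $M$ be the least integer with $v_M>2s/\sqrt\kappa$. Then*
$$\big|\{t\in(\kappa,1-\kappa):w(t)\ge\theta\}\big|\le5\tau M+5\Big(\frac{R_\ell(g)}\kappa\Big)^{1/3}\Big(\sum_{m=0}^{M-1}\ell(-v_m/8)^{-1/2}\Big)^{2/3}. \tag{4}$$

**Proof** The set is the disjoint union of the $M$ intervals on which $v_m\le w<v_{m+1}$. Let their lengths be $5h_m$. Those with $h_m<\tau$ have total length at most $5\tau M$.

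Summing Lemma 4.2 over the others gives $\kappa\sum h_m^3\ell_m\le R_\ell(g)$, where $\ell_m=\ell(-v_m/8)$. Hölder's inequality gives $\sum h_m\le(\sum h_m^3\ell_m)^{1/3}(\sum\ell_m^{-1/2})^{2/3}$, which proves (4). ∎

Note that $M\le C_{\kappa,\theta}\log s$.

### 4.3 Lower Bounds

**Theorem 4.4** *There is an absolute constant $c>0$ with the following property. If $s\ge2$ and $\tau\log s\le c$, then for every loss $\ell$, every $d\ge3$ and every additive $g$ with $\|g\|\le s$,*
$$R_\ell(g)\ge c\,J_\ell(s)^{-2}.$$
*In particular, $\eta_{\ell,k}(s)\ge cJ_\ell(s)^{-2}$ for all $k\ge3$ and $s\ge2$.*

**Proof** Conditioning on $X_4,\dots,X_d$ turns their components into an intercept. By Lemma 4.1 we may therefore assume (3). Take $\kappa=1/4$ and $\theta=1$. Choose $c$ so small that $\tau\le1/20$ and $5\tau M\le1/8$.

If $w<1$ on a subinterval of $(1/4,3/4)$ of length $1/4$, apply Lemma 4.2 with $v=0$ and $v'=1$. It gives $R_\ell(g)\ge20^{-3}/16$, which suffices because $J_\ell\ge1$.

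Otherwise the left side of (4) is at least $1/4$. In the sum in (4), each term with $m\le6$ is at most one. For $7\le m<M$ we have $1\le v_{m-1}/8<v_m/8\le s$, and
$$\ell(-v_m/8)^{-1/2}\log\tfrac32\le\int_{v_{m-1}/8}^{v_m/8}\frac{du}{u\sqrt{\ell(-u)}} .$$
The sum is thus at most $7J_\ell(s)$, and (4) gives $1/8\le5(4R_\ell(g))^{1/3}(7J_\ell(s))^{2/3}$.

For the last claim, use (2) with $H(t)=2^{t/\tau}$. ∎

A large surrogate risk does not by itself imply a large classification error. The next theorem supplies the link: an accurate function with bounded risk must be almost zero on most of the cube.

**Theorem 4.5** *Assume $J_\ell(\infty)<\infty$. For all $K>0$ and $\delta\in(0,1)$ there is $c=c(\ell,K,\delta)>0$ with the following property. If $s\ge2$, $\tau\log s\le c$, and an additive $g$ satisfies*
$$\|g\|\le s,\qquad R_\ell(g)\le K,\qquad \operatorname{err}(g)\le c,$$
*then $\mathbb P(|g(X)|>\delta)\le\delta$.*

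**Proof** First let $g$ depend on the first three variables only. By Lemma 4.1 assume (3), with $\kappa=\delta/20$. Apply Lemma 4.3 with $\theta=\delta$ to the loss $\ell(u)+\Lambda1\{u<0\}$. Its risk is at most $K+1$ when $c\le1/\Lambda$.

Since $J_\ell(\infty)<\infty$, the series $\sum_m\ell(-v_m/8)^{-1/2}$ converges. By dominated convergence,
$$\sum_{m\ge0}\big(\ell(-v_m/8)+\Lambda\big)^{-1/2}\to0\qquad\text{as }\Lambda\to\infty.$$
Choose $\Lambda$, and then $c$, so that the right side of (4) is less than $\kappa$, and also $\tau\le\kappa$ and $c<\kappa^3$. As $w$ is monotone, we get $w(1-2\kappa)<\delta$. Therefore
$$0\le u_1(t_1)+u_2(t_2)<\delta\qquad\text{for }t_1,t_2\in[\kappa,1-2\kappa].$$

If $u_3(4\kappa)<0$, the margin is negative throughout $(\kappa,2\kappa)^2\times(3\kappa,4\kappa)$. If $u_3(1-4\kappa)>\delta$, it is negative throughout $(1-3\kappa,1-2\kappa)^2\times(1-4\kappa,1-3\kappa)$. Both contradict $\operatorname{err}(g)<\kappa^3$. So $0\le u_3\le\delta$ on $[4\kappa,1-4\kappa]$, and $|g|\le\delta$ outside a set of volume at most $14\kappa\le\delta$.

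For general $g$, condition on $X_4,\dots,X_d$. By Markov's inequality, with probability at least $1-2\delta/3$ the conditional risk is at most $3K/\delta$ and the conditional error is at most $3c/\delta$. Apply the three-variable case with parameters $(3K/\delta,\delta/3)$, and decrease $c$ accordingly. ∎

In particular, let $\ell$ be a nonconstant convex loss and let $\gamma>0$. Choose $\delta$ with $(1-\delta)\ell(\delta)>1-\gamma$, and take $K=1$. For $s\ge2$ with $\tau\log s\le c$ and $\|g\|\le s$, Theorem 4.5 gives
$$R_\ell(g)\le1-\gamma\quad\Longrightarrow\quad\operatorname{err}(g)>c,\qquad\text{where } c=c(\ell,\gamma).$$
Within the norm budget, any fixed improvement on the surrogate risk of the zero function forces a constant classification error.

The obstruction also affects a single smooth rule.

**Corollary 4.6** *Fix $\gamma>0$, let $H(t)=\exp(-t^{-\gamma})$ with $H(0)=0$, and let $Y=\operatorname{sign}f_H(X)$. If $J_\ell(\infty)<\infty$, then for all large $s$,*
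$$\inf_{\|g\|\le s}R_\ell(g)\ge c_{\ell,\gamma}(\log s)^{-3/\gamma}.$$

**Proof** Restrict the first three variables to $[0,h]$ and rescale them to $[0,1]$. The function $\log H(ht)$ has derivative at least $\gamma h^{-\gamma}$, so we obtain a $\tau$-max rule with $\tau=h^\gamma/\gamma$. The rescaled $g$ has norm at most $s/\sqrt h$.

Take $h=(c'/\log s)^{1/\gamma}$ with $c'$ small. For large $s$ we have $s/\sqrt h\le s^2$, and Theorem 4.4 gives $R_\ell(g)\ge ch^3J_\ell(\infty)^{-2}$. ∎

## 5 Theoretical Properties of the SAM

We now study the estimator (1) along its whole path, including the values of $\lambda$ at which it fits the training labels perfectly. We assume
$$p\asymp n^{1/5},\qquad d\ge n^2,\qquad\log d=o(p),\qquad q=\lceil\log^3n\rceil. \tag{5}$$

**Theorem 5.1** *Assume (5), and let $Y=\operatorname{sign}f_H(X)$ with $H(t)=\sin^{2q}(\pi t/2)$. There is an absolute constant $c>0$ such that*
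$$\mathbb P\Big(\operatorname{err}(\widehat g_\lambda)\ge c\ \text{ for every }\lambda>0\text{ and every minimizer }\widehat g_\lambda\Big)\to1 .$$

For large $n$ we have $f_H\in\mathcal F(d,p)$, and $R_L(af_H)\to0$ as $a\to\infty$. Since $R_L\ge\operatorname{err}$, the excess hinge risk over the full model is also at least $c$. No method of choosing $\lambda$ avoids this.

The problem itself is easy. By solving $\binom d3$ linear programs, one finds a three-variable member of $\mathcal F(d,p)$ that separates the sample. In a class of VC dimension $V$, with probability $1-\delta$, all consistent classifiers have error $O((V\log n+\log(1/\delta))/n)$ (Blumer et al., 1989). Here $V\le3p+1$ for each triple, so a union bound gives error $O_P(n^{-4/5}\log n)$.

The proof uses the fact that many irrelevant variables act as slack variables with a Euclidean cost. Shamir (2022) describes a similar effect for linear max-margin classifiers. Put $\rho=\sqrt{p/n}$, and for $v\in\mathbb R^n$ let
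$$\|v\|_n^2=\frac1n\sum_iv_i^2,\qquad N(v)=\max_{j\ge4}\Big\|\frac1n\sum_iv_i\Psi(x_{ij})\Big\|_2 .$$
For a function $\varphi$, we write $N(\varphi)$ for $N$ of its vector of sample values.

**Lemma 5.2** *Assume (5).*

*(a) With probability tending to one, every $v\in\mathbb R^n$ is the vector of sample values of some $z\in\mathcal F(d,p)$ with $\|z\|\le(1+o(1))\|v\|_n/\rho$.*

*(b) Fix $A\ge0$. Let $\Phi$ be a nonrandom family of at most $e^{Ap}$ functions of $(t_1,t_2,t_3)$ with values in $[-1,1]$. With probability tending to one, $N(\varphi)\le\big((1+\sqrt{2A})\|\varphi\|_2+o(1)\big)\rho$ for all $\varphi\in\Phi$.*

*(c) Let $s\ge1$ and $\mathcal G_s=\{g\in\mathcal F(d,p):\|g\|\le s,\ |b|\le1+\sqrt{2p}\,s\}$. For a 1-Lipschitz loss $\ell$ and large $n$,*
$$\mathbb E\sup_{g\in\mathcal G_s}\Big(R_\ell(g)-\frac1n\sum_i\ell(y_ig(x_i))\Big)\le9s\rho .$$

**Proof** (a) Let $D=d-3$ and $G_{ii'}=\sum_{j\ge4}\Psi(x_{ij})^T\Psi(x_{i'j})$. Then $\mathbb EG=DpI$. Each summand has variance $p$ off the diagonal and at most $4p^2$ on it. Hence
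$$\mathbb E\|G/(Dp)-I\|_F^2\le\frac{n^2}{Dp}+\frac{4n}D\to0 .$$
The interpolant of least Euclidean norm on the variables $j\ge4$ has $\|\beta\|_2^2=v^TG^{-1}v\le(1+o(1))n\|v\|_n^2/(Dp)$. Finally, $\sum_j\|\beta_j\|_2\le\sqrt D\|\beta\|_2$.

(b) We use the inequality of Bousquet (2002). Let $Z$ be the supremum of $\sum_if(\xi_i)$, for i.i.d. $\xi_i$, over a separable class of centered functions bounded by $B$ with variances at most $\sigma^2$. Then, with probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\sqrt{2x(n\sigma^2+2B\,\mathbb EZ)}+Bx/3 .$$
Apply this to $Z=\sup_{\|\beta\|_2=1}\sum_i\varphi(x_i)\beta^T\Psi(x_{ij})$ with $j\ge4$. Here $\sigma=\|\varphi\|_2$, $B=\sqrt{2p}$ and $\mathbb EZ\le\sigma\sqrt{np}$. Take $x=Ap+2\log d$. By (5), the bound becomes $Z/n\le((1+\sqrt{2A})\sigma+o(1))\rho$, uniformly in $\varphi$. The union bound over $\varphi$ and $j$ costs probability at most $1/d$.

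(c) Let $\varepsilon_i$ be independent random signs. The argument for (b) shows that $\max_{j\le d}\|n^{-1}\sum_i\varepsilon_i\Psi(x_{ij})\|_2\le(1+o(1))\rho$ with probability at least $1-1/d$. This maximum never exceeds $\sqrt{2p}$, so its mean is at most $2\rho$ for large $n$.

Symmetrization and contraction (Ledoux and Talagrand, 1991) bound the quantity in (c) by
$$2\,\mathbb E\sup_{g\in\mathcal G_s}\frac1n\sum_i\varepsilon_ig(x_i)\le\frac{2(1+\sqrt{2p}\,s)}{\sqrt n}+4s\rho\le9s\rho.\qquad∎$$

**Proof of Theorem 5.1** We fix a small absolute constant $\delta$ at the end. We work on finitely many events whose probabilities tend to one, none of which depends on $\lambda$. Write $\widehat g=\widehat g_\lambda$.

*Step 1: upper bounds on the objective.* By Lemma 3.2, $Y$ differs from $Y^0=\operatorname{sign}(\max(X_1,X_2)-X_3)$ with probability at most $\tau=q^{-1/2}\to0$. We have $\mathbb P(Y^0=-1\mid X_3=t)=t^2$. So the fraction of negative sample labels tends to $1/3$, and
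$$F_\lambda(\widehat g)\le F_\lambda(1)=2/3+o(1). \tag{6}$$

For the labels $Y^0$, the function $\operatorname{sign}(1-2t_3^2)$ has hinge risk $2\int_0^1\min(t^2,1-t^2)\,dt<0.4$. Also $\|Y^0-(1-2X_3^2)\|_2=\sqrt{8/15}<0.74$. Cosine polynomials are dense in $L_2$. Hence there are fixed cosine polynomials $h_1,h_2$ in $t_3$ such that, with probability tending to one, $h_1$ has empirical hinge risk at most $0.4$ and $\|y-h_2\|_n\le0.74$.

Put $\lambda_0=0.1/\|h_1\|$. Compare $\widehat g$ with $h_1$, and with $h_2+z$, where $z$ interpolates $y-h_2$ as in Lemma 5.2(a). Since $\rho\to0$, for all $\lambda\le\lambda_0$ we get
$$F_\lambda(\widehat g)\le\min\Big(0.5,\ 0.75\frac\lambda\rho\Big)\le0.8\min\Big(\frac23,\ \sqrt{\frac89}\,\frac\lambda\rho\Big). \tag{7}$$

*Step 2: an accurate solution is nearly zero.* Comparing $\widehat g$ with an interpolant of $y$ gives $\|\widehat g\|\le s:=2/\rho$ for every $\lambda>0$. The intercept satisfies $|\widehat b|\le1+\sqrt{2p}\,s$. Otherwise $\widehat g$ would have constant sign and magnitude greater than one, and since both labels occur, shrinking $\widehat b$ would lower $F_\lambda$. Thus $\widehat g\in\mathcal G_s$.

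The loss $\ell_*=\min(L,\sqrt L)$ is 1-Lipschitz and has $J_{\ell_*}(\infty)<\infty$. Its values on $\mathcal G_s$ are $O(n^{1/4})$. By the bounded differences inequality, the supremum in Lemma 5.2(c) is therefore within $O_P(n^{-1/4})$ of its mean, which is at most $18$. Since $\ell_*\le L$, (6) gives $R_{\ell_*}(\widehat g)\le20$.

Suppose, for a contradiction, that $\operatorname{err}(\widehat g)\le c(\ell_*,20,\delta)$. As $\tau\log s\to0$, Theorem 4.5 gives
$$\mathbb P_X(|\widehat g(X)|>\delta)\le\delta. \tag{8}$$

*Step 3: a simple exceptional set.* By (8) and Fubini's theorem, for each $j\le3$ there is a constant $m_j$ such that $\{t:|\widehat g_j(t)-m_j|>\delta\}$ has measure at most $\delta$. This set is a union of at most $2p+1$ intervals, because $\widehat g_j$ is a polynomial of degree at most $p$ in $\cos\pi t$. Round these intervals outward to the grid of mesh $1/\lceil p/\delta\rceil$. The resulting set $B_j$ has measure at most $7\delta$.

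Let $B=\{t:t_j\in B_j\text{ for some }j\le3\}$. Each $B_j$ is specified by at most $6p$ endpoints among at most $3p/\delta$ grid points. So $B$ belongs to a nonrandom family of at most $\exp(Cp\log(1/\delta))$ sets, each of volume at most $21\delta$. Hoeffding's inequality and Lemma 5.2(b) give, uniformly over this family,
$$\frac1n\#\{i:x_i\in B\}\le22\delta,\qquad N\big(1_B1\{\chi=\pm1\}\big)\le C\epsilon\rho,\qquad\text{where }\epsilon=\sqrt{\delta\log(1/\delta)}. \tag{9}$$

Write $\widehat g=\widehat g_0+\widehat z$, where $\widehat z=\sum_{j\ge4}\widehat g_j$. Outside $B$ we have $|\widehat g_0-m|\le3\delta$, where $m=\widehat b+m_1+m_2+m_3$.

Let $a\in[0,1]^n$ vanish at the sample points in $B$ and satisfy $N(ay)\le\lambda$, where $ay=(a_iy_i)_i$. We have $L(u)\ge a_i(1-u)$ and $n^{-1}\sum_ia_iy_i\widehat z(x_i)\le\lambda\|\widehat z\|$. Therefore
$$F_\lambda(\widehat g)\ge(1-3\delta)\frac1n\sum_ia_i-\frac mn\sum_ia_iy_i. \tag{10}$$

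*Step 4: the case $\lambda\le\lambda_0$.* Let $\omega$ be the ratio of the numbers of negative and positive sample labels outside $B$. By (9), $\omega=1/2+O(\delta)$ for large $n$. Outside $B$, put $a_i^0=1$ if $y_i=-1$ and $a_i^0=\omega$ if $y_i=+1$. Inside $B$, put $a_i^0=0$. Then
$$\sum_ia_i^0y_i=0,\qquad\frac1n\sum_ia^0_i=\frac23+O(\delta).$$
The vector $a^0y$ consists of the sample values of
$$\varphi_0+(\omega-\tfrac12)1\{\chi=1\}-\omega1_B1\{\chi=1\}+1_B1\{\chi=-1\},$$
where $\varphi_0=\frac121\{\chi=1\}-1\{\chi=-1\}$ and $\|\varphi_0\|_2^2\to1/2$. Apply Lemma 5.2(b) with $A=0$ to $\varphi_0$ and to $1\{\chi=1\}$, and apply (9) to the other two terms. This gives $N(a^0y)\le\nu:=(2^{-1/2}+C\epsilon)\rho$.

Taking $a=\min(1,\lambda/\nu)\,a^0$ in (10) yields
$$F_\lambda(\widehat g)\ge(1-C\epsilon)\min\Big(\frac23,\ \sqrt{\frac89}\,\frac\lambda\rho\Big).$$
For small $\delta$ this contradicts (7).

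*Step 5: the case $\lambda>\lambda_0$.* By (6), $\|\widehat g\|\le1/\lambda_0$. So $\widehat z(X)$ has mean zero and $L_2$ norm at most $1/\lambda_0$. By (8) and Step 3, $|\widehat z(X)+m|\le4\delta$ outside an event of probability at most $22\delta$. The Cauchy–Schwarz inequality gives
$$(1-22\delta)|m|\le4\delta+\sqrt{22\delta}/\lambda_0 .$$
Take $a_i=1\{x_i\notin B\}$. By Lemma 5.2(b) and (9), $N(ay)=O(\rho)\le\lambda_0$ for large $n$. Now (10) gives $F_\lambda(\widehat g)\ge1-C\sqrt\delta$, which contradicts (6) for small $\delta$.

The constants $C$ and $\lambda_0$ do not depend on $\delta$, so one choice of $\delta$ serves both cases. ∎

## 6 Sharpness

We finally examine the two ingredients of the example: three variables and a growing loss. Every measurable $f_j$ can be written almost everywhere as $f_j^*\circ T_j$, with $f_j^*$ nondecreasing and $T_j$ measure preserving (Ryff, 1970). Composing with the $T_j$ preserves norms and risks. To bound $\eta_{\ell,k}$ from above, we may thus assume that the label $\chi$ is nondecreasing in every coordinate.

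### 6.1 Two Variables

The following is a quantitative form of the classical additive description of monotone planar sets (Lorentz, 1949; Fishburn et al., 1990).

**Proposition 6.1** *If $\ell(1)=0$, then $\eta_{\ell,2}(s)\le4/s$. Moreover, assume (5), and let $Y=\operatorname{sign}f(X)$, where $f\in\mathcal F(d,q)$ depends on two variables. Then the SAM with $\lambda=n^{-1/10}$ has misclassification probability $O_P(qn^{-1/20})$, uniformly in $f$.*

**Proof** Let $\phi_1(t_1)=|\{t_2:\chi(t)=-1\}|$ and $\phi_2(t_2)=|\{t_1:\chi(t)=-1\}|$. The function
$$h(t)=(t_2-\phi_1(t_1))+(t_1-\phi_2(t_2))$$
is additive with $\|h\|\le2$. Each bracket is nonnegative after multiplication by $\chi(t)$. So $\chi h\ge|t_2-\phi_1(t_1)|$, and
$$R_\ell(sh/2)\le\mathbb P(|X_2-\phi_1(X_1)|<2/s)\le4/s.$$

For the second claim, let $T_j$ be the distribution function of $f_j(X_j)$ composed with $f_j$, or the identity if $f_j$ is constant. It has at most $q$ monotone pieces. The components of $h$ are monotone with range of length at most two, so after composition with $T_j$ they have total variation at most $2q$. Their cosine series, truncated at degree $p$, therefore have $L_2$ error $O(q/\sqrt p)$.

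Take $s=n^{1/20}$ and let $\widetilde g$ be the resulting truncation of $sh/2$. Then
$$\mathbb EF_\lambda(\widetilde g)\le4/s+Csq/\sqrt p+\lambda s=O(qn^{-1/20}).$$
Also $\|\widehat g_\lambda\|\le1/\lambda$. Clipping the intercept to the range allowed in $\mathcal G_{1/\lambda}$ does not change the ramp loss. Lemma 5.2(c) thus bounds the ramp risk of $\widehat g_\lambda$ by $F_\lambda(\widetilde g)+O_P(\rho/\lambda)$. The ramp risk dominates the misclassification probability. ∎

### 6.2 Slowly Growing Losses

**Theorem 6.2** *Let $k\ge3$, $s\ge16$ and $\ell(1)=0$. Then*
$$c\,J_\ell(s)^{-2}\le\eta_{\ell,k}(s)\le C_k(\log\log s)^4J_\ell(s)^{-2}.$$
*If $\ell(-u)\asymp\log^a(e+u)$ for $u\ge0$, then $\eta_{\ell,k}(s)=(\log s)^{a-2+o(1)}$ for $0\le a<2$, while $\inf_s\eta_{\ell,k}(s)>0$ for $a>2$.*

**Proof** The lower bound is Theorem 4.4. For the upper bound, write $\eta=\eta_{\ell,k}(s)$ and let $16\le u\le s$. Apply Lemma 6.3 below with the largest $r$ such that $s_r\le u$. This gives
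$$\eta\le C_k\,\ell(-u)\Big(\frac{\log\log u}{\log u}\Big)^2 .$$
If no such $r$ exists, then $u$ is bounded in terms of $k$, and the inequality follows from $\eta\le\ell(0)=1$.

Solve for $\ell(-u)^{-1/2}$ and integrate against $du/u$. We obtain $J_\ell(s)\le4+C_k\eta^{-1/2}(\log\log s)^2$, which gives the upper bound because $\eta\le1$. The last claim follows by evaluating $J_\ell$. ∎

It remains to supply a low-weight approximator. The proof borrows the idea of inferring labels from comparisons (Kane et al., 2017) and a standard device for inequalities in two variables (Hochbaum et al., 1993).

**Lemma 6.3** *For every additive rule in $k$ variables and every integer $r\ge1$, there is an additive $g$ with*
$$\max(\|g\|,\sup|g|)\le s_r:=k(2kr^2)^{kr+1},\qquad\mathbb P(Yg(X)<1)\le3k^3/r^2 .$$

**Proof** *Discretization.* Cut each axis into $M=r^2$ equal intervals. The open cells form at most $kM^{k-1}$ chains in the direction $(1,\dots,1)$. By monotonicity, at most one cell of each chain contains both labels. So labeling each cell by its center changes $Y$ with probability at most $k/r^2$.

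Let $\alpha\in\mathbb R^{kM}$ list the values of the $f_j$ at the midpoints. For a cell $v\in\{1,\dots,M\}^k$, let $e(v)\in\{0,1\}^{kM}$ indicate the positions $(j,v_j)$. Lower and perturb $\alpha$ slightly, so that the numbers $\langle e(v),\alpha\rangle$ are nonzero and distinct and keep their signs.

For a set $T$ of positions, let $\mathcal L(T)$ consist of the vectors $\pm e(v)$ and $e(v)-e(v')$ that have positive inner product with $\alpha$ and at most two nonzero entries outside $T$. Call a cell *inferred* if its label times $e(v)$ is a sum of members of $\mathcal L(T)$.

*Most cells are inferred.* Draw $\xi_{j,0},\dots,\xi_{j,r}$ uniformly from $\{1,\dots,M\}$ and $I_j$ uniformly from $\{0,\dots,r\}$, all independently. For $i\in\{0,\dots,r\}^k$, put $e_i=e(\xi_{1,i_1},\dots,\xi_{k,i_k})$. Let $T=\{(j,\xi_{j,t}):t\ne I_j\}$. Then $|T|\le kr$, and $e_I$ represents a uniform cell independent of $T$.

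Fix a sign $\sigma$. For $0\le l\le k$, let $m^l$ be the index $i$ with the smallest positive value of $\sigma\langle e_i,\alpha\rangle$, subject to $i_j=I_j$ for $j>l$. Break ties lexicographically, and put $m^l=0$ if there is no such index. Thus $m^l$ is a function of $\xi$ and $I_{l+1},\dots,I_k$. If $e_I$ has label $\sigma$, then $m^0=I$ and
$$\sigma e_I=\sum_{l=1}^k\sigma(e_{m^{l-1}}-e_{m^l})+\sigma e_{m^k},$$
and every nonzero term has positive inner product with $\alpha$.

The $l$-th difference vanishes in the blocks $j>l$, and it has at most one entry outside $T$ in each other block. It can have three such entries only if $I_j\in\{m_j^{l-1},m_j^l\}$ for two indices $j<l$. Given $\xi$ and $I_l,\dots,I_k$, this has probability at most $4\binom{l-1}2/r^2$. The last term has three entries outside $T$ with probability at most $\binom k3/r^3$.

Summing over $l$ and both signs, the cell fails to be inferred with probability at most $10\binom k3/r^2\le2k^3/r^2$. Fix a set $T$ for which this bound holds conditionally.

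*A bounded solution.* The system $\langle a,w\rangle\ge1$, $a\in\mathcal L(T)$, is solved by a large multiple of $\alpha$. For each $\mu\notin T$, introduce variables $w_\mu^+$ and $w_\mu^-$, standing for $w_\mu$ and $-w_\mu$. Replace an inequality whose part outside $T$ is $\varepsilon w_\mu+\varepsilon'w_{\mu'}$ by two inequalities, with that part changed to
$$w_\mu^{\varepsilon}-w_{\mu'}^{-\varepsilon'}\qquad\text{and}\qquad w_{\mu'}^{\varepsilon'}-w_\mu^{-\varepsilon}.$$
Absent terms are omitted. The new system is feasible. Conversely, averaging the two inequalities shows that $w_\mu=(w_\mu^+-w_\mu^-)/2$ turns any of its solutions into a solution of the old system.

Outside the columns of $T$, each new row has at most one $+1$ and at most one $-1$. That part of the matrix is therefore totally unimodular. Also, a feasible system $Ax\ge\mathbf 1$ has a solution equal to $A_0^{-1}\mathbf 1$ padded with zeros, for some nonsingular square submatrix $A_0$. Both facts are in Schrijver (1986).

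In Cramer's rule the denominator is a nonzero integer. The numerator is a determinant of order at most $2kM$, with entries in $\{0,\pm1\}$ and at most $kr+1$ columns outside the totally unimodular part. Expanding along those columns gives $\|w\|_\infty\le(2kM)^{kr+1}$.

Let $g=\langle e(v),w\rangle$ on the cell $v$. It has margin at least one on every inferred cell, and both $\|g\|$ and $\sup|g|$ are at most $k\|w\|_\infty$. ∎

## 7 Conclusions

A sparse additive discriminant function does not make the SAM uniformly consistent, even with uniform inputs and noiseless labels. Under (5), three relevant variables can keep the whole regularization path away from the Bayes rule, while two cannot. Some further assumption, such as a bound on the norm of a good hinge-risk solution, is therefore needed in the oracle inequality of Zhao and Liu (2012).

The approximation barrier survives any change of basis and any change to another convex loss. For losses of order $\log^a$ that vanish at margin one, it holds when $a>2$ and disappears when $a<2$, although the convergence is then only logarithmic. We have not settled the critical case $a=2$, and we have not optimized the constants.
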